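# Constructive Learning Is Hard Even When a Single Neuron Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constructive learning algorithms try to avoid the hardness of training a fixed network by choosing the architecture themselves. After reviewing what is known about this possibility, we prove that it fails in the worst case. Consider training sets with $n$ real inputs that one standard sigmoid neuron fits with vanishing average quadratic error, and that a network of constant size fits exactly. For all constants $c$ and $\varepsilon>0$, it is NP-hard to find a sigmoidal network with $n^c$ units, of any depth and connectivity, that improves on the constant output $1/2$ by more than $1/n$. The weights between units may be as large as $2^{n^c}$, and all other weights are unrestricted. Under randomized reductions the same holds, with no bound on any weight, for threshold and rectifier networks of size $n^c$ and depth $n^{1-\varepsilon}$, and for standard sigmoid cascades of $n^{1-\varepsilon}$ units.

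## 1 The Complexity of Constructive Learning

The classical hardness results for neural learning concern a prescribed architecture. Judd (1990) proved that *loading* a given network, i.e. making it consistent with a training set, is NP-complete. Blum and Rivest (1992) showed this for three threshold units. Jones (1997) and Bartlett and Ben-David (2002), among others, obtained similar results for approximate training.

Baum (1989) pointed out that such theorems do not apply to a learner that may add neurons. This is what *constructive learning algorithms* do, e.g. cascade-correlation (Fahlman & Lebiere, 1990). Every consistent training set can be stored in a look-up table, so the real question is whether one can efficiently build a network that is accurate and still much smaller than the data.

Hush (1999) and Šíma (2002) studied the elementary step of these algorithms, the training of one sigmoidal neuron. Šíma proved that minimizing its average quadratic error within $5/(12n)$ of the infimum is NP-hard, and he suggested that constructive learning is therefore inefficient too. This does not follow from his theorem, since a poorly trained unit might be compensated by later ones.

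Subsequent work allowed the learner some extra power. When a halfspace classifies almost all patterns correctly, it is NP-hard to find a halfspace that is noticeably better than guessing (Feldman, Gopalan, Khot, & Ponnuswami, 2009; Guruswami & Raghavendra, 2009). This remains true for functions of a *constant* number of halfspaces, even on Boolean inputs (Ghoshal & Saket, 2021), and for functions of a constant number of constant-degree polynomial thresholds (Bhattacharyya, Ghoshal, & Saket, 2018). Khot and Saket (2011) had excluded functions of constantly many halfspaces for data consistent with an intersection of two halfspaces.

For targets of growing size, Alekhnovich, Braverman, Feldman, Klivans, and Pitassi (2008) excluded polynomial-size unions of halfspaces. Hirahara (2022) excluded arbitrary programs that exceed the target size by a subpolynomial factor. To our knowledge, deep networks of arbitrary polynomial size have been ruled out only under cryptographic or average-case assumptions (e.g. Klivans & Sherstov, 2009; Daniely, 2016). Those results cover all efficiently computable hypotheses, and there are obstacles to deriving so general a statement from NP-hardness (Applebaum, Barak, & Xiao, 2008).

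In the present paper, constructive learning is proved NP-hard for three broad classes of networks of arbitrary polynomial size. The data are fitted almost perfectly by a single neuron, yet the learner cannot noticeably outperform a constant. For sigmoidal networks the architecture is not restricted at all. For piecewise-linear networks with arbitrary real weights, the depth may be almost linear in the input dimension and the size almost that of the look-up table.

The training patterns come in close pairs with opposite labels and are projected onto a subspace. Both devices are familiar from the work of Khot and Saket (2011) and Bhattacharyya et al. (2018). Here each pair is displaced by many sparse vectors of rapidly decreasing magnitudes, and each displacement disables one layer of the network. Fixing a computation layer by layer on shrinking regions is reminiscent of the parallel lower bounds of Mulmuley (1999).

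The reduction starts from a nearly linear gap for sparse solutions of real linear systems. Bhattiprolu, Guruswami, Lee, and Ren (2025) proved constant gaps for this problem. Song (2026), improving a polynomial gap due to OpenAI, obtained a nearly linear gap for the binary nearest codeword problem. The recent preprint *Resolving the hardness of approximation factor* (2026) addresses the shortest vector problem and its relatives. We claim no priority for the gap itself. It is proved in full in Section 4 because we need it in a particular form.

## 2 Training a Network of Free Architecture

A *network* with input $\mathbf x\in\mathbb R^n$ is a sequence of units. Unit $i$ computes its *excitation* and *output*

$$\xi_i=b_i+\mathbf w_i\cdot\mathbf x+\sum_{l<i}v_{il}y_l\,,\qquad y_i=\sigma_i(\xi_i)\,, \tag{1}$$

where $b_i$ is a *bias*, $\mathbf w_i$ contains the *input weights*, and the $v_{il}$ are *internal weights*. The last unit gives the network output $f(\mathbf x)$. A unit *reads the inputs* if $\mathbf w_i\ne\mathbf 0$. Its *level* is the largest number of units on a path of nonzero internal weights ending in it. The *depth* of the network is the largest level.

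Each activation function $\sigma_i$ is one of the following:

- the *standard sigmoid* $\sigma_s(\xi)=1/(1+e^{-\xi})$;
- the *saturated-linear* function $\sigma_\ell(\xi)=\min(1,\max(0,\xi))$;
- the *Heaviside* function $\sigma_H$, equal to 1 for $\xi\ge0$ and to 0 otherwise;
- the *rectifier* $\max(0,\xi)$, or the identity.

The first two are called *sigmoidal*. They take values in $[0,1]$ and satisfy

$$|\sigma(\xi)-\sigma(\xi')|\le|\xi-\xi'|\,,\qquad|\sigma(\xi)-\sigma_H(\xi)|\le1/|\xi|\quad(\xi\ne0)\,. \tag{2}$$

All but the first are *piecewise linear*. We consider three classes of networks with at most $M$ units. Any parameter that is not explicitly restricted is an arbitrary real number.

1. $\mathcal S(M)$: all units are sigmoidal and $|v_{il}|\le2^M$. The depth is arbitrary.
2. $\mathcal P(M,L)$: all units are piecewise linear and the depth is at most $L$.
3. $\mathcal C(M,L)$: at most $L$ units read the inputs. The depth and the choice of activations are arbitrary. This class contains all cascades of $L$ units.

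A *training set* $T$ is a list of $p$ patterns $(\mathbf x_k,d_k)\in\mathbb Q^n\times\{0,1\}$. The *average quadratic error* of $f$ is

$$E_T(f)=\frac1p\sum_{k=1}^p\big(f(\mathbf x_k)-d_k\big)^2 . \tag{3}$$

The constant $1/2$ has error $1/4$. For a class $\mathcal F$, an integer $j$ and an error bound $e(n)$, we define the following promise problem.

**Constructive Learning Gap, CLG$(\mathcal F,j,e)$**

*Instance:* A training set $T$ with $n$ inputs.

*Question:* Which of the following cases holds?

- *Positive:* A single standard sigmoid neuron has error at most $e(n)$. Moreover, a two-layer network of $j+1$ saturated-linear units has error 0.
- *Negative:* Every $f\in\mathcal F$ has $E_T(f)\ge\frac14-\frac1n$.

## 3 Outperforming a Constant Is Hard

This section proves the main result.

**Theorem 1** *For every integer $c\ge1$ and every $0<\varepsilon<1$ there is an integer $j$ such that the following holds with $M=n^c$ and $L=\lfloor n^{1-\varepsilon}\rfloor$.*

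*(a) CLG$(\mathcal S(M),\,j,\,n^{-1+\varepsilon})$ is NP-hard.*

*(b) CLG$(\mathcal S(M)\cup\mathcal P(M,L)\cup\mathcal C(M,L),\,j,\,n^{-\varepsilon/2})$ is NP-hard under randomized reductions.*

**Proof:** We reduce from the following problem, where $0<\delta<1/2$ is a constant.

**Sparse Solution Gap, SSG$(\delta)$**

*Instance:* A matrix $A$ with $n$ columns and entries in $\{-1,0,1\}$, with real kernel $U\subseteq\mathbb R^n$.

*Question:* Which of the following cases holds?

- *Positive:* $U$ contains at least $n^{1-\delta}$ nonzero vectors from $\{0,1\}^n$ with pairwise disjoint supports.
- *Negative:* Every nonzero vector in $U$ has at least $n^{1-\delta}$ nonzero entries.

By Theorem 5 below, this problem is NP-hard, and $n$ may be assumed larger than any given constant. Put

$$\delta=\frac{\varepsilon}{10}\,,\qquad\beta=\frac1{4n(M+1)}\,. \tag{4}$$

### 3.1 The Construction of Masks

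We first construct sparse vectors, called *masks*. In the negative case, every affine function whose linear part lies in $U$ is large on almost all of them.

**Lemma 2** *One can construct in polynomial time a list of $n^{O(1)}$ nonnegative integer vectors, each with at most $n^{3\delta}$ nonzero entries, that has the following property. If the SSG instance is negative and $\mathbf m$ is drawn uniformly from the list, then*

$$\Pr\big[\,|\mathbf u\cdot\mathbf m+b|<\|\mathbf u\|_1\big]\le\beta\qquad\text{for all }\mathbf u\in U,\ b\in\mathbb R\,. \tag{5}$$

**Proof:** Inequality (5) is trivial for $\mathbf u=\mathbf 0$, so let $\|\mathbf u\|_1=1$. Put $\kappa=n^{-n-3}$ and $I=\{i;\,|u_i|\ge\kappa\}$.

We claim that $|I|\ge n^{1-\delta}$. Otherwise the columns of $A$ indexed by $I$ are linearly independent. Since $A\mathbf u=\mathbf 0$, all entries of $A_I\mathbf u_I$ are at most $n\kappa$ in absolute value. Cramer's rule for a nonsingular square submatrix of $A_I$ then gives $|u_i|\le n!\,n\kappa$ for $i\in I$. Hence $\|\mathbf u\|_1\le n!\,n^2\kappa<1$, a contradiction.

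Choose a prime $P\in[n,2n]$ and regard the coordinates as residues modulo $P$. Let $\mathbf e_i$ be the $i$th unit vector, with $\mathbf e_i=\mathbf 0$ for the unused residues. The terms of a uniformly random arithmetic progression modulo $P$ of length $\lceil2n^{2\delta}\rceil$ are pairwise independent. The set $I$ has density at least $n^{-\delta}/2$, so by Chebyshev's inequality the progression misses it with probability at most $n^{-\delta}$.

Concatenate $\lceil(c+2)/\delta\rceil$ independent progressions into a sequence $i_1,\dots,i_t$. There are polynomially many such sequences, $t\le n^{3\delta}$, and a fraction at most $n^{-c-2}\le\beta/2$ of them miss $I$.

Let $R=\lceil2t/\beta\rceil$ and $\Lambda=(t+1)(R+1)^t/\kappa$. For each sequence and each $\tau\in\{1,\dots,R\}$, the list contains

$$\mathbf m=\Lambda\sum_{l=1}^t\tau^l\,\mathbf e_{i_l}\,. \tag{6}$$

Suppose the sequence meets $I$. Then $\mathbf u\cdot\mathbf m+b$ is a polynomial in $\tau$ of degree at most $t$ with a coefficient of absolute value at least $\Lambda\kappa$. If its absolute value were below 1 at $t+1$ points of $\{1,\dots,R\}$, Lagrange interpolation would bound all its coefficients strictly by $(t+1)(R+1)^t=\Lambda\kappa$. So this happens for at most $t\le\beta R/2$ values of $\tau$, which proves (5). $\square$

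### 3.2 The Reduction to the CLG Problem

Two known bounds determine the parameters. Both apply to all networks with at most $M+1$ units.

First, consider the restriction $g$ of the network function to a line. For every $y$, the set $\{\tau;\,g(\tau)>y\}$ is a union of at most

$$Q=2^{O(M^2)} \tag{7}$$

intervals. To see this, prescribe for each piecewise-linear unit which of the sets $(-\infty,0)$, $\{0\}$, $(0,1)$, $\{1\}$, $(1,\infty)$ contains its excitation. There are at most $5^{M+1}$ choices. Introduce variables for all excitations and outputs. Write a standard sigmoid as $y_i(1+e^{\xi_i})=e^{\xi_i}$, and an inequality $\alpha>0$ as $\alpha s^2=1$ with a new variable $s$. This gives polynomial equations of degree at most 3 in $O(M)$ variables and their exponentials. The solution set of such a system has $2^{O(M^2)}$ connected components (Khovanskii, 1991; see also Gabrielov & Vorobjov, 2004), and each component projects to an interval.

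Second, the functions computed by these networks have pseudo-dimension at most

$$V=M^9 . \tag{8}$$

Indeed, a binary-valued class with $r$ real parameters that is computed by $t$ arithmetic operations, exponentiations and comparisons has VC-dimension $O(t^2r^2)$ (Anthony & Bartlett, 1999, Theorem 8.14). Here $r,t=O(M^2)$, with the choice of activations counted among the parameters.

Let $G$ be the largest entry of a mask, and put

$$\Gamma=M2^M,\qquad\rho=\frac1{4n(\Gamma+1)^M}\,,\qquad H=\max\big\{3\rho^{-2},\ 12nQ(G+3)^n\big\}\,. \tag{9}$$

We define a random vector

$$\mathbf z=\sum_{l=1}^D\tau_l\mathbf m_l\,, \tag{10}$$

where the $\mathbf m_l$ are uniformly random masks. For part (a), let $D=1$ and $\tau_1=H$. For part (b), let $D=L+1$ and let $\tau_l$ be a uniformly random integer in $[H^{D+1-l},2H^{D+1-l})$. All choices are independent.

Let $\Pi$ be the orthogonal projection onto $U$, which is a rational matrix computable in polynomial time. With $\mathbf 1=(1,\dots,1)$, each value of $\mathbf z$ defines a pair of training patterns

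$$(\mathbf x^+,1),\quad(\mathbf x^-,0),\qquad\text{where }\ \mathbf x^\pm=\Pi(\mathbf z\pm\mathbf 1)\,. \tag{11}$$

For part (a), $T$ contains one pair for each mask in the list, so the reduction is deterministic. For part (b), $T$ contains the pairs of $n^3V$ independent samples of $\mathbf z$. All numbers have polynomial length. In both cases $p\le n^{O(1)}$, with an exponent depending only on $c$ and $\varepsilon$.

### 3.3 The CLG Instance Is Positive

Assume that the SSG instance is positive, and let $\mathbf w$ be one of its disjoint binary solutions. Since $\Pi\mathbf w=\mathbf w$,

$$\mathbf w\cdot\mathbf x^\pm=\mathbf w\cdot\mathbf z\pm\|\mathbf w\|_1\,. \tag{12}$$

Thus $\mathbf w\cdot\mathbf x^+\ge1$ always. Also $\mathbf w\cdot\mathbf x^-\le-1$, unless the supports of $\mathbf z$ and $\mathbf w$ meet. In that case we say that $\mathbf z$ *hits* $\mathbf w$.

Each $\mathbf z$ has at most $Dn^{3\delta}$ nonzero entries. It therefore hits a fraction at most $h=Dn^{4\delta-1}$ of the disjoint solutions. We have $h=n^{-1+0.4\varepsilon}$ in part (a), and $h\le2n^{-0.6\varepsilon}$ in part (b).

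By averaging, some $\mathbf w$ is hit in a fraction at most $h$ of the pairs in $T$. The neuron $\sigma_s(n\,\mathbf w\cdot\mathbf x)$ then has error at most $h/2+e^{-2n}$, which is within the required bound.

Next, choose a constant $j$ with $ph^j<1$ and draw $j$ of the solutions independently. With positive probability, no $\mathbf z$ used in $T$ hits all of them. For such $\mathbf w_1,\dots,\mathbf w_j$, the network

$$\sigma_\ell\Big(1-j+\sum_{i=1}^j\sigma_\ell(\mathbf w_i\cdot\mathbf x)\Big) \tag{13}$$

outputs 1 on every $\mathbf x^+$ and 0 on every $\mathbf x^-$. So $T$ is positive, whatever the random choices were. Note that $T$ is also consistent with an intersection of $j$ halfspaces.

### 3.4 The CLG Instance Is Negative

Now assume that the SSG instance is negative. To each network from $\mathcal P(M,L)$ or $\mathcal C(M,L)$ we append a unit that applies $\sigma_\ell$ to its output. This does not increase the error. Hence we may assume that $f$ has values in $[0,1]$, at the cost of one more unit and one more level.

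The mean error of $f$ on a pair (11) satisfies

$$\frac{(1-f(\mathbf x^+))^2+f(\mathbf x^-)^2}{2}\ge\frac{\big(1-f(\mathbf x^+)+f(\mathbf x^-)\big)^2}{4}\ge\frac14-\frac{f(\mathbf x^+)-f(\mathbf x^-)}2\,. \tag{14}$$

We will prove, for every fixed network in the relevant class, that

$$\mathbb E\,|f(\mathbf x^+)-f(\mathbf x^-)|\le\frac1n\,. \tag{15}$$

Let $\mathbf z_l$ be the sum of the first $l$ terms in (10). Suppose that $\mathbf u\in U$ and $b\in\mathbb R$ depend only on $\tau_1,\dots,\tau_l$ and $\mathbf m_1,\dots,\mathbf m_{l-1}$. Applying (5) with the offset $(\mathbf u\cdot\mathbf z_{l-1}+b)/\tau_l$ gives

$$\Pr\big[\,|\mathbf u\cdot\mathbf z_l+b|<\tau_l\|\mathbf u\|_1\big]\le\beta\,. \tag{16}$$

#### 3.4.1 Case $\mathcal S(M)$

Put $\mathbf u_i=\Pi\mathbf w_i$. On the input $\mathbf x^\pm$, unit $i$ has excitation

$$\xi_i^\pm=(\mathbf u_i\cdot\mathbf z+b_i)\pm\mathbf u_i\cdot\mathbf 1+\sum_{l<i}v_{il}y_l^\pm\,. \tag{17}$$

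By (16) with $l=D$, all units satisfy $|\mathbf u_i\cdot\mathbf z+b_i|\ge H\|\mathbf u_i\|_1$, except with probability $M\beta$. Assume that they do, and let $\Delta_i=|y_i^+-y_i^-|$.

If $\|\mathbf u_i\|_1\le\rho$, the first inequality in (2) gives

$$\Delta_i\le2\rho+\Gamma\max_{l<i}\Delta_l\,. \tag{18}$$

If $\|\mathbf u_i\|_1>\rho$, the first term in (17) dominates, because the others contribute at most $\|\mathbf u_i\|_1+\Gamma$. Both excitations then have the same sign and absolute value at least $(H-1)\rho-\Gamma\ge1/\rho$. The second inequality in (2) gives $\Delta_i\le2\rho$, so (18) holds again.

By induction, $\Delta_i\le2\rho(\Gamma+1)^M=1/(2n)$ for every unit. The expectation in (15) is therefore at most $M\beta+1/(2n)\le1/n$.

#### 3.4.2 Case $\mathcal P(M,L)$

The network now has at most $M+1$ units and depth at most $D$. Regard all excitations and outputs as functions of $\boldsymbol\zeta\in\mathbb R^n$, where $\mathbf x=\Pi\boldsymbol\zeta$. Call a function *$U$-affine* if it has the form $\mathbf u\cdot\boldsymbol\zeta+b$ with $\mathbf u\in U$. Define the boxes

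$$B_0=\mathbb R^n,\qquad B_l=\{\boldsymbol\zeta;\ \|\boldsymbol\zeta-\mathbf z_l\|_\infty<\tau_l\}\quad(l=1,\dots,D)\,. \tag{19}$$

They are nested, since $H\ge2(G+1)$ implies $(G+1)\tau_l\le\tau_{l-1}$ for $l\ge2$.

We reveal the terms of (10) one by one and show that the outputs of all units of level $l$ are $U$-affine on $B_l$, except with small probability. Suppose that this holds for the lower levels. The excitation of a unit of level $l$ is then a $U$-affine function $\mathbf u\cdot\boldsymbol\zeta+b$ on $B_{l-1}$, and its coefficients are determined by the first $l-1$ terms. By (16), except with probability $2\beta$,

$$|\mathbf u\cdot\mathbf z_l+b-t|\ge\tau_l\|\mathbf u\|_1\qquad\text{for both }t=0\text{ and }t=1\,. \tag{20}$$

If $\mathbf u=\mathbf 0$, the output of the unit is constant on $B_l$. Otherwise (20) shows that the excitation avoids 0 and 1 on the convex set $B_l$. It stays in one interval on which the activation is affine, so the output is $U$-affine on $B_l$.

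Thus, except with probability $2(M+1)\beta=1/(2n)$, the network output is a function $\mathbf u\cdot\boldsymbol\zeta+b$ on $B_D$. Its values lie in $[0,1]$, which forces $2\tau_D\|\mathbf u\|_1\le1$. Both points $\mathbf z\pm\mathbf 1$ belong to $B_D$, and so

$$|f(\mathbf x^+)-f(\mathbf x^-)|\le2\|\mathbf u\|_1\le\frac1H\le\frac1{2n}\,. \tag{21}$$

This proves (15).

#### 3.4.3 Case $\mathcal C(M,L)$

Let $W_0\subseteq U$ be the span of the vectors $\Pi\mathbf w_i$, and let $k\le L$ be its dimension. The value $f(\Pi\boldsymbol\zeta)$ depends only on the inner products of $\boldsymbol\zeta$ with $W_0$.

For $l=1,\dots,k$, choose $\mathbf u_l\in W_{l-1}$ with $\|\mathbf u_l\|_1=1$ before revealing $\mathbf m_l$. Then put $W_l=\{\mathbf u\in W_{l-1};\,\mathbf u\cdot\mathbf m_l=0\}$. By (5), except with probability $k\beta\le1/(2n)$, we have $|\mathbf u_l\cdot\mathbf m_l|\ge1$ for all $l$. Fix masks with this property.

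The vectors $\mathbf u_l$ form a basis of $W_0$, and $\mathbf u_l\cdot\mathbf m_i=0$ for $i<l$. The triangular system

$$\sum_{i=1}^k a_i\,\mathbf u_l\cdot\mathbf m_i=2\,\mathbf u_l\cdot\mathbf 1\qquad(l=1,\dots,k) \tag{22}$$

has a solution with $|a_l|\le2+G\sum_{i>l}|a_i|$. Hence $\sum_l|a_l|\le(G+3)^n$. Put $a_l=0$ for $l>k$, and define

$$F(\boldsymbol\tau)=f\Big(\Pi\Big(\sum_l\tau_l\mathbf m_l-\mathbf 1\Big)\Big)\qquad\text{for }\boldsymbol\tau\in\mathbb R^D. \tag{23}$$

Then $f(\mathbf x^-)=F(\boldsymbol\tau)$ and, by (22), $f(\mathbf x^+)=F(\boldsymbol\tau+\mathbf a)$.

Pass from $\boldsymbol\tau$ to $\boldsymbol\tau+\mathbf a$ one coordinate at a time. Step $l$ changes the value by $g(\tau_l+a_l)-g(\tau_l)$, where $g$ is a restriction of $f$ to a line that does not depend on $\tau_l$.

By (7), a set $\{g>y\}$ has at most $2Q$ boundary points. It can contain exactly one of $\tau_l$ and $\tau_l+a_l$ only if $\tau_l$ is within $|a_l|$ of such a point. Since $\tau_l$ is uniform on at least $H$ integers, this has probability at most $2Q(2|a_l|+1)/H$. Integrating over $y\in[0,1]$ and summing over $l\le k$ gives

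$$\mathbb E\,|F(\boldsymbol\tau+\mathbf a)-F(\boldsymbol\tau)|\le\frac{6Q(G+3)^n}{H}\le\frac1{2n}\,. \tag{24}$$

This proves (15) in the last case.

#### 3.4.4 From the Expectation to the Training Error

In part (a), the expectation in (15) is exactly the average over the pairs in $T$. Hence (14) shows that $T$ is negative.

In part (b), we use uniform convergence (Anthony & Bartlett, 1999, Chapters 17–18). For a class of $[0,1]$-valued functions of pseudo-dimension at most $V$ and $N$ independent samples, with probability at least $9/10$ all sample means are within $O(\sqrt{V\log N/N})$ of their expectations. For $N=n^3V$ this deviation is at most $1/(2n)$.

Apply this once to the points $\mathbf x^+$ and once to the points $\mathbf x^-$. By (15), with probability at least $4/5$ the average of $f(\mathbf x^+)-f(\mathbf x^-)$ over $T$ is at most $2/n$ for all the networks simultaneously. Then (14) gives $E_T(f)\ge\frac14-\frac1n$, so $T$ is negative. This completes the proof of Theorem 1. $\square$

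In part (a), the negative case used only property (2). It therefore holds for all activations with values in $[0,1]$ that satisfy (2). A linear output unit may also be allowed, since replacing its activation by $\sigma_\ell$ does not increase the error.

### 3.5 The Relative Error and the Look-Up Table

The first consequence compares a constructive algorithm with a single neuron. Let $E_T^*$ be the infimum of the error over single standard sigmoid neurons.

**Corollary 3** *Let $c\ge1$ be an integer and $0<\varepsilon<1/4$. Unless P = NP, no polynomial-time algorithm finds, for every $T$, a network $f\in\mathcal S(n^c)$ with rational weights such that*

$$E_T(f)\le n^{1-\varepsilon}E_T^*+\tfrac14-\varepsilon\,. \tag{25}$$

**Proof:** Apply Theorem 1(a) with $\varepsilon/2$. For positive instances and large $n$, the right side of (25) is below $\frac14-\frac\varepsilon2$. For negative instances, the left side is at least $\frac14-\frac1n$. The activations are Lipschitz, so $E_T(f)$ can be computed within $1/n$ in polynomial time. This distinguishes the two cases. $\square$

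Any $p$ consistent patterns can be stored by a piecewise-linear network of depth 3 with $O(n+p)$ parameters (nonzero weights and biases). It projects the distinct inputs injectively onto a line and then applies a step function. The second consequence is that this look-up table cannot be substantially compressed in polynomial time.

**Corollary 4** *For every $0<\varepsilon<1$ there is a $j$ such that, unless NP $\subseteq$ BPP, the following task has no polynomial-time algorithm. Given $p$ patterns that are loaded exactly by a two-layer network of $j+1$ saturated-linear units, find a piecewise-linear network with rational weights, depth at most $n^{1-\varepsilon}$, at most $p^{1-\varepsilon}$ parameters, and error below $\frac14-\frac1n$.*

**Proof:** A piecewise-linear architecture with $O(M)$ parameters and depth $O(n)$ has pseudo-dimension $O(Mn\log M)$ (Bartlett, Harvey, Liaw, & Mehrabian, 2019). There are $2^{O(M\log M)}$ such architectures. By Sauer's lemma, their union has pseudo-dimension $O(Mn\log^2M)$.

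For these networks, the proof of Theorem 1(b) thus works with $V=Mn^2$ in place of (8). It gives $p=2n^5M\le n^{c+6}$, so $p^{1-\varepsilon}\le M$ when $c$ is large enough. The error of the returned network can be computed exactly, which distinguishes positive from negative instances. $\square$

## 4 Finding Sparse Solutions Is Hard

It remains to prove the hardness of the starting problem. The notation of this section is independent of Section 3, and logarithms are binary.

**Theorem 5** *SSG$(\delta)$ is NP-hard for every $0<\delta<1/2$, even when $n$ exceeds any prescribed constant.*

The unknowns will be grouped into tables of signed weights, like the super-assignments of Dinur, Kindler, Raz, and Safra (2003). A *table* on a finite set $G$ is a function $\mu:G\to\mathbb R$, and $|\mu|$ is the size of its support. Its *image* under $\varphi:G\to G'$ is

$$(\varphi\mu)(g')=\sum_{g:\ \varphi(g)=g'}\mu(g)\,. \tag{26}$$

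A *table system* has unknown tables $\mu_v$ on vector spaces $G_v$ over $\mathbb F_2$, and equations

$$\sum_i\pm\,\varphi_i\mu_{v_i}=0\,. \tag{27}$$

Each equation has at most eight terms, its tables are distinct, and its maps $\varphi_i$ are affine maps into a common *target space*.

The *size* of a system is the number of its tables and equations. Its *width* is the largest dimension of a table space or target space. The *weight* of a solution is $\sum_v|\mu_v|$. A solution is *pure* if it is nonzero and each table is either zero or the indicator of one point.

We first encode a formula by a system of polynomial size. We then reduce the width until the tables can be written out.

### 4.1 Lossless Families

A family of maps $\varphi_a:G\to G'$, indexed by $a\in[q]=\{1,\dots,q\}$, is *$(K,\eta)$-lossless* if

$$\mathbb E_a|\varphi_a(X)|\ge(1-\eta)|X|\qquad\text{for all }X\subseteq G\text{ with }|X|\le K\,. \tag{28}$$

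This property is preserved by restricting the domain and by carrying along an unchanged extra coordinate. When two families are composed with independent indices, their losses $\eta$ add.

At least $2|\varphi_a(X)|-|X|$ points of $X$ are *isolated*, meaning that they share their image with no other point of $X$. So on average at least $(1-2\eta)|X|$ points are isolated. An isolated point of the support of a table cannot cancel, and hence

$$\mathbb E_a|\varphi_a\mu|\ge(1-2\eta)|\mu|\qquad\text{whenever }|\mu|\le K\,. \tag{29}$$

In particular, if $\eta<1/2$, such a table vanishes as soon as all its images do.

**Lemma 6** *If $(\varphi_a)$ is $(K,\eta)$-lossless on $G$, then for every $e$ the maps that apply the same $\varphi_a$ to all coordinates of $G^e$ are $(K,2\eta\log K)$-lossless.*

**Proof:** We show by induction on $e$ that a nonempty set $X$ with $|X|\le K$ loses on average at most $2\eta|X|\log|X|$ points. This is trivial for $e=0$.

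Partition $X$ by the first coordinate into classes of sizes $n_1\ge n_2\ge\cdots$, with first coordinates $g_1,g_2,\dots$. Let $p_i$ be the probability that $\varphi_a(g_i)=\varphi_a(g_l)$ for some $l<i$. Then $p_1=0$, and (28) gives $\sum_{i=2}^tp_i\le\eta t\le2\eta(t-1)$ for $t\ge2$. Summation by parts yields $\sum_ip_in_i\le2\eta\sum_{i\ge2}n_i$.

Adding the losses inside the classes, we bound the expected loss by

$$2\eta\Big(n_1\log n_1+\sum_{i\ge2}n_i\log(2n_i)\Big)\le2\eta|X|\log|X|\,,$$

since $2n_i\le|X|$ for $i\ge2$. $\square$

**Lemma 7** *Fix $0<\alpha\le1$.*

*(i) For $N,k\ge2$ there is a $(2^k,k^{-2})$-lossless family of $q=(Nk)^{O(1/\alpha)}$ linear maps $C_a:\mathbb F_2^N\to\mathbb F_2^w$, where $w\le(1+\alpha)k+\log q$. It is constructible in time polynomial in $q$.*

*(ii) For large $k$ and $s=\lfloor(1+2\alpha)k\rfloor$ there are $q=k^{O(1/\alpha)}$ linear maps $\gamma_a:\mathbb F_2^s\to\mathbb F_2^s$ such that the maps $(x,y)\mapsto x+\gamma_ay$ are $(2^k,k^{-2})$-lossless. They are constructible in time $2^{O(k)}$.*

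**Proof:** We use Theorem 3.3 of Guruswami, Umans, and Vadhan (2009). Let $E$ be an irreducible polynomial of degree $N$ over $\mathbb F_q$. For a polynomial $f$ of degree less than $N$, put $f_i=f^{h^i}\bmod E$. Their theorem states that the maps

$$f\mapsto(f_0(a),\dots,f_{e-1}(a)),\qquad a\in\mathbb F_q\,,$$

are $\big(h^e,(N-1)(h-1)e/q\big)$-lossless. These maps are $\mathbb F_2$-linear when $h$ and $q$ are powers of two, as observed by Cheraghchi (2010). The polynomial $E$ can be found deterministically (Shoup, 1990).

Take the least powers of two with $h\ge(2Nk^3)^{1/\alpha}$ and $q\ge hNk^3$, and let $e=\lceil k/\log h\rceil$. The loss is at most $k^{-2}$. Since $q\le h^{1+\alpha}$, the output has $e\log q\le(1+\alpha)k+\log q$ bits. Restriction to polynomials with binary coefficients proves (i).

For (ii), apply (i) with $N=2s$. For large $k$ we have $w\le s-\log q$. Choose linear forms $\pi_1,\dots,\pi_s$ successively so that, for every $a$, the form $\pi_i$ lies outside the span of the rows of $C_a$ and the previous forms. At most $q2^{w+s-1}<2^{2s}$ forms are excluded at each step, so exhaustive search succeeds.

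The map $\pi=(\pi_1,\dots,\pi_s)$ sends each $\ker C_a$ onto $\mathbb F_2^s$. Choose coordinates in which $\pi(x,y)=y$, and linear maps $\gamma_a$ with $(\gamma_ay,y)\in\ker C_a$ for all $y$. Then $C_a(x,y)=C_a(x+\gamma_ay,0)$. So images under $(x,y)\mapsto x+\gamma_ay$ are at least as large as images under $C_a$. $\square$

### 4.2 The Table System of a Formula

It is NP-hard to distinguish satisfiable 3-CNF formulas, with three distinct variables per clause, from those in which no assignment satisfies more than $9/10$ of the clauses (Håstad, 2001). Call the latter formulas *far from satisfiable*. Let $m$ bound the numbers of variables and clauses. For a constant $C\ge1$ to be chosen later, put

$$k=\lceil C\log m\rceil,\qquad K=2^{k-1}. \tag{30}$$

Throughout, $m$ is sufficiently large.

**Lemma 8** *One can construct in polynomial time a table system of width $2^{O(\sqrt{\log m}\,\log\log m)}$ and size at most $m^{c_0}$, where $c_0$ does not depend on $C$. If the formula is satisfiable, the system has a pure solution. If the formula is far from satisfiable, the system has no nonzero solution of weight at most $K$.*

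**Proof:** Let $h=\lceil\sqrt{\log m}\rceil$ and $N=2^h$. Since $N^h\ge m$, we can regard an assignment as a tensor $x\in(\mathbb F_2^N)^{\otimes h}$. Each variable is read by a tensor product of $h$ coordinate forms.

Take the maps from Lemma 7(i) with $\alpha=1$. For large $m$ we have $k\le N$, so $q^h=m^{O(1)}$ with an absolute exponent. Also $w=O(\log m)$. For $a\in[q]^h$, write $C_a=C_{a_1}\otimes\cdots\otimes C_{a_h}$.

We describe each table by the linear function of $x$ that it is meant to record. Its space is the codomain of that function. For all $a\in[q]^h$, variables $i$ and clauses $\chi$, there are the following tables.

- $A_a$ records $C_ax$, and $V_{a,i}$ records $(C_ax,x_i)$.
- $P_{a,\chi,\emptyset}$ records $C_ax$ and the three variables of $\chi$. Each of these four components is given by a tensor product of $h$ linear maps.
- For $b\in[q]^l$ with $1\le l\le h$, the table $P_{a,\chi,b}$ is obtained by replacing the first $l$ factors in all four products by $C_{b_1},\dots,C_{b_l}$.
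- For $b\in[q]^l$ with $0\le l<h$, the table $Q_{a,\chi,b}$ is obtained from $P_{a,\chi,b}$ by replacing factor $l+1$ in all four products by the identity.

In addition, each of the seven triples $\tau$ satisfying $\chi$ has a table $R_{a,\chi,\tau}$ on the space of $A_a$. Omitting the indices $a,\chi$ from $P,Q,R$, we impose these equations.

1. $P_b$ is the image of $Q_b$ obtained by applying the four omitted factors along axis $l+1$. For each $b'\in[q]$, the table $P_{(b,b')}$ is the image of $Q_b$ obtained by applying $C_{b'}$ along this axis in all four components.
2. For $b\in[q]^h$, the table $P_b$ is the image of $A_b$ under $g\mapsto(g,g,g,g)$.
3. $A_a$ and the three tables $V_{a,i}$ with $i$ in $\chi$ are the natural projections of $P_\emptyset$.
4. $P_\emptyset$ is the sum of the images of the tables $R_\tau$ under $g\mapsto(g,\tau)$.

The size is $m^{O(1)}$ and the width is at most $4Nw^h$. A satisfying assignment $x$ gives a pure solution. Each table is the indicator of its intended value, and $R_\tau$ is the indicator of $C_ax$ for the triple taken by $x$ and zero for the others.

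Conversely, consider a nonzero solution of weight at most $K$. By equations 1, Lemma 6 and (29),

$$\mathbb E_{b'}|P_{(b,b')}|\ge(1-4/k)\,|Q_b|\ge(1-4/k)\,|P_b|\,. \tag{31}$$

Let $\omega=\max_a|A_a|$. If $\omega=0$, then equations 2 and (31) force all $P_b$ and $Q_b$ to vanish. Equations 3 and 4 then do the same for the remaining tables. So $\omega>0$.

Fix $a$ with $|A_a|=\omega$. Iterating (31) and using $h/k\to0$, we obtain for every clause

$$|P_{a,\chi,\emptyset}|\le(1-4/k)^{-h}\,\mathbb E_b|A_b|\le1.05\,\omega\,. \tag{32}$$

Each point of the support of $A_a$ has a preimage in the support of $P_{a,\chi,\emptyset}$. By (32), at least 95% of these points have exactly one. Hence some point $g$ has a unique preimage $(g,\tau)$ for at least 95% of the clauses.

For each such clause, $\tau$ is satisfying by equations 4. By equations 3, each of its variables $i$ has $V_{a,i}(g,\cdot)$ supported on exactly the corresponding bit of $\tau$. These triples therefore agree on common variables and extend to one assignment. The formula is not far from satisfiable. $\square$

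### 4.3 Reconstructing a Table from Its Images

Let $S$ be a vector space over $\mathbb F_2$, and let $\gamma_1,\dots,\gamma_q:S\to S$ be linear, where $q\ge2$. In this subsection and the next we assume that $r\ge2$ and that

$$\text{the maps }(x,y)\mapsto x+\gamma_ay\text{ are }(2K,\eta)\text{-lossless},\qquad\eta\le\frac1{32r^3}\,. \tag{33}$$

Let $G=Y_1\times\cdots\times Y_r$, where each $Y_i$ is a subspace of $S$. A *pattern* is a tuple $\theta=(\theta_1,\dots,\theta_r)$ in which $\theta_i$ is a star or the name of a linear map $Y_i\to S$, with at most two stars in all. It defines a map on $S\times G$ by

$$\pi_\theta(x,y)=\Big(x+\sum_{\theta_i\ne*}\theta_iy_i,\ (y_i)_{\theta_i=*}\Big)\,. \tag{34}$$

A pattern is *basic* if its entries are among $*,\gamma_1,\dots,\gamma_q$. We identify the star-free basic patterns with tuples $a\in[q]^r$.

Suppose $\theta'$ arises from $\theta$ by filling a star in position $i$. Then $\pi_{\theta'}$ factors through $\pi_\theta$, by the map that adds $\theta'_iy_i$ to the first coordinate and deletes $y_i$. A family of tables $\mu_\theta$ is *consistent* if $\mu_{\theta'}$ is always the image of $\mu_\theta$ under this map.

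The next proof removes one point at a time, in the manner of expander decoding (Sipser & Spielman, 1996).

**Lemma 9** *Let $(\mu_\theta)$ be a consistent family indexed by the basic patterns, of total weight $W\le K$. Then there is a table $\nu$ on $S\times G$ with $|\nu|\le W$ such that $\mu_\theta=\pi_\theta\nu$ for all basic $\theta$.*

**Proof:** We first prove a claim. *If a consistent family satisfies $|\mu_\theta|\le2K$ for all $\theta$, and some $\mu_a$ is nonzero, then there are a point $(x_0,y)$ and a number $\lambda\ne0$ such that*

$$\mu_a\big(\pi_a(x_0,y)\big)=\lambda\quad\text{for at least }3/4\text{ of all }a\in[q]^r. \tag{35}$$

Let $\Omega=\{(a,x);\,\mu_a(x)\ne0\}$. For a set $I$ of one or two positions, let $a^I$ be $a$ with stars in $I$, and put $n_I=\sum_a|\mu_{a^I}|$. An *$I$-lift* of $(a,x)$ is a support point of $\mu_{a^I}$ that maps to $x$ when the stars are filled according to $a$.

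Every element of $\Omega$ has an $I$-lift. Let $\Omega_I$ consist of those with exactly one. Filling the stars at random has loss at most $2\eta$, so counting isolated points gives

$$(1-4\eta)\,n_I\le|\Omega_I|\le|\Omega|\le n_I\,. \tag{36}$$

Call the elements of $\Omega^*=\bigcap_I\Omega_I$ *clean*. There are at most $r^2-1$ sets $I$, and each $\Omega_I$ omits at most $4\eta|\Omega|$ elements. Hence

$$|\Omega^*|\ge(1-4r^2\eta)\,n_{\{i\}}>0\qquad\text{for every }i\,. \tag{37}$$

Each clean $(a,x)$ receives a *label* $(\lambda,x_0,y)$. Here $\lambda=\mu_a(x)$, the entry $y_i$ is the starred coordinate of the unique $\{i\}$-lift, and $x_0=x+\sum_i\gamma_{a_i}y_i$. Thus $x=\pi_a(x_0,y)$. The unique $\{i,l\}$-lift cannot cancel when one of its stars is filled, so it maps to the unique $\{i\}$-lift and to the unique $\{l\}$-lift. Its starred coordinates are therefore $y_i$ and $y_l$.

Consider a support point of a table with a single star, in position $i$. Filling the star in all $q$ ways gives $q$ pairs $(a,x)$, which we call an *$i$-line*. There are $n_{\{i\}}/q$ such lines, and each clean element lies on exactly one.

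Two clean elements on the same $i$-line have the same label. They share their $\{i\}$-lift, which determines $\lambda$ and $y_i$. For $l\ne i$, the $\{i,l\}$-lift of one maps to this shared lift. It is therefore also the $\{i,l\}$-lift of the other, and it determines $y_l$. Finally, $x+\gamma_{a_i}y_i$ is constant along the line, so the values $x_0$ agree.

Start at a uniformly random clean element. For $i=1,\dots,r$, move to a uniformly random member of the current $i$-line, and abort if that member is not clean. After every step, each clean element carries probability at most $1/|\Omega^*|$, because it receives a $1/q$ share from at most $q$ clean elements.

A line with $t$ clean members thus contributes at most $t(q-t)/(q|\Omega^*|)\le(q-t)/|\Omega^*|$ to the probability of aborting. By (37), step $i$ aborts with probability at most

$$\frac{n_{\{i\}}-|\Omega^*|}{|\Omega^*|}\le8r^2\eta\le\frac1{4r}\,. \tag{38}$$

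So from some starting element the walk is completed with probability at least $3/4$. Its random choices form a uniform tuple $a\in[q]^r$, and a completed walk ends in the table $\mu_a$ with its label unchanged. This proves (35).

To finish, let $\Phi=\mathbb E_a|\mu_a|$, which is initially at most $W/2$. While $\Phi>0$, apply the claim and subtract $\lambda$ from each table $\mu_\theta$ at the point $\pi_\theta(x_0,y)$. Consistency is preserved, and $\Phi$ decreases by at least $\frac34-\frac14=\frac12$. There are thus at most $W$ steps, and all supports stay within $2K$. When $\Phi=0$, the starred tables vanish too, by (29). The subtracted point masses add up to $\nu$. $\square$

### 4.4 Reducing the Width

**Lemma 10** *Assume (33), and let $t\le\dim S$. A table system of width at most $rt$ can be transformed into one of width at most $\dim S+2t$, with the size multiplied by at most $q^{O(r)}$, in time polynomial in the lengths of the two descriptions. Moreover:*

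*(i) A pure solution of the old system gives $|S|$ pure solutions of the new one with pairwise disjoint supports.*

*(ii) If the new system has a nonzero solution of weight at most $K$, so does the old one.*

**Proof:** Split every table space and target space into $r$ blocks of dimension at most $t$, and regard the blocks as subspaces of $S$. For an element $g$ of a target space and $a\in[q]^r$, write $\gamma_a(g)=\sum_i\gamma_{a_i}g_i$.

Replace each old table $\mu_v$ by tables $\mu_{v,\theta}$ for all basic patterns. Next, for each term $\varphi\mu_v$ of an old equation and each $a\in[q]^r$, write

$$\gamma_a(\varphi(y))=\beta_0+\sum_{i=1}^r\beta_iy_i\,, \tag{39}$$

where $\beta_0\in S$ and $\beta_1,\dots,\beta_r$ are linear. Add tables $\mu_{v,\theta}$ for all nonbasic patterns with $\theta_i\in\{*,\gamma_1,\dots,\gamma_q,\beta_i\}$. Impose all the consistency equations.

Finally, replace each old equation by one equation for each $a\in[q]^r$. In it, a term $\varphi\mu_v$ becomes the translate by $\beta_0$ of the table with pattern $(\beta_1,\dots,\beta_r)$. The bounds on width and size are immediate.

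Suppose that the new tables have the form $\mu_{v,\theta}=\pi_\theta\nu_v$. Then they are consistent, and the equations replacing (27) say exactly that the table

$$\sum_i\pm\,(\mathrm{id}\times\varphi_i)\,\nu_{v_i} \tag{40}$$

has zero image under each map $(x,g)\mapsto x+\gamma_a(g)$.

For (i), fix $x_0\in S$ and let $\nu_v$ be the old table $\mu_v$ placed on the slice $\{x_0\}\times G_v$. Then (40) vanishes, so we obtain a pure solution. By (34), different choices of $x_0$ give disjoint supports.

For (ii), Lemma 9 gives tables $\nu_v$ of total weight at most $K$ such that $\mu_{v,\theta}-\pi_\theta\nu_v=0$ for basic $\theta$. These differences, taken over all patterns, form a consistent family with supports of size at most $2K$.

We show that they all vanish, by induction on the number of entries $\beta_i$ in $\theta$. If $\theta$ is nonbasic and has no star, replace one $\beta_i$ by a star. The resulting difference vanishes by induction, and hence so does its image. If $\theta$ has stars, all its fillings by maps $\gamma_1,\dots,\gamma_q$ have zero difference by the star-free case, and (29) applies.

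Thus $\mu_{v,\theta}=\pi_\theta\nu_v$ for all patterns, and some $\nu_v$ is nonzero. The maps $(x,g)\mapsto x+\gamma_a(g)$ are $(2K,r\eta)$-lossless, so (29) shows that each table (40) vanishes. For every $x\in S$, the slices $\nu_v(x,\cdot)$ therefore solve the old system. At least one of these solutions is nonzero, and its weight is at most $K$. $\square$

### 4.5 The Choice of Parameters

**Proof of Theorem 5:** Put $\alpha=\delta/5$ and $C=(c_0+1)/\alpha$. Take $s$ and the maps $\gamma_a$ from Lemma 7(ii). By Lemma 6, their blockwise action on any space $S=(\mathbb F_2^s)^e$ gives a $(2K,2/k)$-lossless family. So (33) holds for every fixed $r$ once $m$ is large.

The system from Lemma 8 has width at most $3s2^J$, where $J=O(\sqrt{\log m}\,\log\log m)$. For $i=J,J-1,\dots,1$, apply Lemma 10 with $r=6$ and $t=\dim S=s2^{i-1}$. This reduces the width bound from $3s2^i$ to $3s2^{i-1}$.

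The width is now at most $3s\le6k$. Apply Lemma 10 once more, with $S=\mathbb F_2^s$, $t=\lceil\alpha k\rceil$ and $r=\lceil6/\alpha\rceil$. The final width is at most $(1+4\alpha)k+2$. Altogether the size has been multiplied by $k^{O(J+1)}=m^{o(1)}$.

Write out the equations entry by entry. This gives, in polynomial time, a matrix over $\{-1,0,1\}$ whose number $n$ of columns satisfies

$$2^s\le n\le m^{c_0+1}\,2^{(1+4\alpha)k}\le2^{(1+\delta)k}. \tag{41}$$

Hence $n$ grows with $m$, and $n^{1-\delta}\le2^{k-\delta^2k}\le K$.

If the formula is satisfiable, Lemmas 8 and 10(i) give $2^s\ge K$ nonzero binary solutions with disjoint supports. If it is far from satisfiable, Lemmas 8 and 10(ii) show that every nonzero real solution has more than $K$ nonzero entries. $\square$

## 5 Conclusions

The hardness of training one sigmoidal neuron persists when the learner may build a sigmoidal network of any fixed polynomial size with exponentially bounded internal weights. Under randomized reductions, it also persists for piecewise-linear networks of almost linear depth with arbitrary weights. For these classes, Šíma's suggestion about constructive learning is a theorem, and it holds however the algorithm selects and trains its units.

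The results concern the worst case and use rational inputs of polynomial length. This length grows with $c$ and exceeds the logarithm of the bound on internal weights in $\mathcal S(M)$. The proof does not cover Boolean inputs. When the internal weights are unrestricted and many units read the inputs, it also leaves open standard sigmoid networks, and piecewise-linear networks of depth $n$ or more.
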